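# Scoring partial multilabel predictions: what singles out the Hamming and ranking losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When labels are missing for unknown reasons, the data only determine a set of probabilities, and hence a set of maximal predictions. We ask whether some score, averaged over weakly labelled test data, is minimised by exactly this set (ties apart) and reduces to the usual loss on determinate predictions. Among monotone losses on label vectors, such a score exists only for cost-sensitive Hamming losses. Among weighted, strictly monotone, position-based losses on rankings of at least four labels, it exists only for the unweighted ranking loss, up to scale and an additive term. In both cases we determine all such scores, and the same results hold for E-admissibility.

For an arbitrary loss, we give a score whose minimisers outer-approximate the maximal set. Under the contamination model, its approximation factor is the aspect ratio of the loss times a logarithm of the number of alternatives. For any fixed aspect ratio that is a power of two, this is asymptotically optimal in the worst case.

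Keywords: multilabel, cautious predictions, weak labels, probability sets, proper scores

## 1. Introduction

In multilabel problems, annotators often leave the status of some labels unspecified. If nothing is assumed about why they do so, even an infinite sample only determines a convex set of probabilities, or *credal set*. The natural prediction is then the set of alternatives that this credal set does not rule out.

Destercke [6] showed that for the Hamming and ranking losses this set can be outer-approximated from label-wise probability bounds. Exact inference for these two losses was later studied in [2, 3]. The experiments of [6] report two numbers, completeness and incorrectness [4], which do not say whether a partial prediction is better than a determinate one. That paper ends by asking for a principled comparison for structured outputs and general losses. It also leaves open the treatment of the weighted ranking loss and of the F-measure.

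Several scores for sets have been proposed. Zaffalon, Corani and Mauá [18] derive discounted accuracy and its risk-averse variants for the 0/1 loss. Yang, Destercke and Masson [17] treat general costs, and [10] elicits the user's attitude to imprecision. Other works fix a score and optimise it under a precise probability [11, 12]. To our knowledge, it has not been determined when the credal prediction itself is the optimum of some score.

There is a well-known impossibility theorem for scoring imprecise probabilities [13], and there are ways around it [7, 14]. These results concern the beliefs of a forecaster. Here the credal set is determined by the law of the observations and only decisions are reported, so the answer depends on the loss. Our problem is one of property elicitation in the sense of Lambert and Shoham [9].

Call a score *proper* if, ties apart, its expectation is uniquely minimised by the correct set of predictions. Our main result is that the two losses of [6] are essentially the only ones that extend to proper scores.

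* A monotone loss on label vectors has a proper score if and only if it is a cost-sensitive Hamming loss (Theorem 1). This excludes the F-measure, the Jaccard loss and the subset 0/1 loss.
* A monotone loss on rankings of $m\ge4$ labels, in the sense of Definition 2, extends to a proper score if and only if it is the ranking loss, up to scale and an additive term (Theorem 2). This excludes all non-trivially weighted ranking losses, average precision and NDCG.
* Every loss extends to a *harmonic* score whose minimisers contain the correct set, ties apart (Theorem 3). Under contamination, its approximation factor is within an additive 1 of the best possible for the subset 0/1 loss. For the F-measure, no factor independent of $m$ is possible (Theorem 4).

Section 2 gives the background. Section 3 deals with exact scores and Section 4 with approximate ones.

## 2. Preliminaries

### 2.1. Multilabel problem setting

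Let $\mathscr Y=\{0,1\}^m$, and let $|y|$ be the number of relevant labels of $y$. A *weak label* is a vector $Z\in\mathscr Z=\{0,1,*\}^m$, identified with the set of its completions. We write $\underline z_i$ and $\overline z_i$ for the least and greatest value of $y_i$ on $Z$. A weak label with exactly one $*$ is a *cube edge*.

Predictions belong to a finite set $\mathscr A$ of $n\ge2$ alternatives. Given a loss $\ell:\mathscr A\times\mathscr Y\to\mathbb R$, we call $\ell_a=\ell(a,\cdot)$ the *loss vector* of $a$.

**Definition 1.** A loss with $\mathscr A=\mathscr Y$ is a *monotone vector loss* if $\ell(y,y)<\ell(a,y)$ for all $a\ne y$, and correcting one wrong label of a prediction never increases the loss.

No symmetry between labels is assumed. The class contains the subset 0/1, $F_\beta$ and Jaccard losses, with the convention $\ell(0,0)=0$. It also contains the *cost-sensitive Hamming losses*
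$$\ell(a,y)=c(y)+\sum_{i=1}^m c_i(y_i)\,\mathbf 1_{(a_i\ne y_i)},\qquad c_i(0),c_i(1)>0. \tag{1}$$

A ranking is a list $r=(r_1,\dots,r_m)$ of the labels, best first.

**Definition 2.** A loss on rankings is a *monotone ranking loss* if
$$\ell(r,y)=w(y)\,L(y_{r_1},\dots,y_{r_m}),$$
where $w>0$ is arbitrary and $L$ strictly decreases whenever two adjacent entries $01$ are replaced by $10$.

The ranking loss $\ell_R$ counts the pairs in which an irrelevant label precedes a relevant one. The class contains every weighted loss $w(y)\ell_R(r,y)$ with $w>0$, and the losses associated with average precision, DCG and NDCG without cut-off. A loss is *positional* if
$$\ell(r,y)=c(y)+\sum_{k=1}^m\alpha_k\,y_{r_k},\qquad \alpha_1<\dots<\alpha_m. \tag{2}$$
The ranking loss is positional with $\alpha_k=k$.

### 2.2. Decisions with probability sets

Fix an instance, and let $P$ be the distribution of its weak label. The compatible distributions on $\mathscr Y$ form the credal set [5]
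$$\mathscr P(P)=\Big\{\sum_Z P(Z)\,q_Z:\ q_Z\text{ is a distribution on }Z\Big\}.$$
The lower expectation of a function $g$ is $\sum_ZP(Z)\min_{y\in Z}g(y)$. The vectors of marginals of $\mathscr P(P)$ fill the box $\prod_i[\mathbb E_P\underline z_i,\mathbb E_P\overline z_i]$.

Define the two *margins*
$$\mu^M_a(P)=\min_{b\ne a}\ \max_{q\in\mathscr P(P)}\mathbb E_q(\ell_b-\ell_a),\qquad
\mu^E_a(P)=\max_{q\in\mathscr P(P)}\ \min_{b\ne a}\mathbb E_q(\ell_b-\ell_a).$$
We have $\mu^E_a\le\mu^M_a$. An alternative $a$ is *maximal* if $\mu_a^M\ge0$, which means that no $b$ *dominates* it by having a smaller expected loss throughout $\mathscr P(P)$. It is *E-admissible* if $\mu_a^E\ge0$, which means that it is optimal for some member of $\mathscr P(P)$ [15].

Fix either criterion, and let $\Gamma(P)$ be the set it selects. We call $P$ *regular* if none of the corresponding margins is zero. All results of Section 3 hold for both criteria.

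### 2.3. Scores

A *score* assigns a real number $S(A,Z)$ to each non-empty $A\subseteq\mathscr A$ and each $Z\in\mathscr Z$. We write $S(A,P)$ for its expectation.

**Definition 3.** The score $S$ is *proper* if $\Gamma(P)$ is the unique minimiser of $S(\cdot,P)$ for every regular $P$. It *extends* $\ell$ if $S(\{a\},y)=\ell(a,y)$ for all $a$ and all complete $y$.

Extension puts determinate and partial predictions on one scale. Properness says that a classifier which knows $P$ at each instance, and reasons correctly from it, has the best expected test score. The next example shows that this may be impossible.

**Example 1.** Take $m=2$ and the $F_1$-measure. Consider two samples, each with seven observations $[0\,0]$ and five observations $[1\,*]$. The first also has four observations $[1\,0]$, and the second has four observations $[1\,1]$. If a mass $j\in[0,5]$ of the missing labels is relevant, three times the total $F_1$ is:

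| | $[0\,0]$ | $[1\,0]$ | $[1\,1]$ | $[0\,1]$ |
|---|---|---|---|---|
| first sample | $21$ | $27-j$ | $18+j$ | $2j$ |
| second sample | $21$ | $23-j$ | $22+j$ | $8+2j$ |
| their average | $21$ | $25-j$ | $20+j$ | $4+2j$ |

Both samples have the maximal set $\{[1\,0],[1\,1]\}$. A score that prefers this set on both samples also prefers it on their average. There, however, $[0\,0]$ is maximal too.

## 3. Exact scores

We first describe the proper scores of the losses (1) and (2). We then give a geometric obstruction, and use it to rule out the other monotone losses.

### 3.1. Scoring statement by statement

For these losses, a partial prediction is a list of elementary *statements*, each of which we identify with a gain function $\gamma$.

* Under (1), the statement "$a_i=1$" has gain $c_i(1)y_i-c_i(0)(1-y_i)$, and "$a_i=0$" has the opposite gain.
* Under (2), the statement "$i$ precedes $j$" has gain $y_i-y_j$.

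Put $\underline\gamma(Z)=\min_{y\in Z}\gamma(y)$ and $\varphi_\gamma(P)=\mathbb E_P\underline\gamma$. A set $A$ *asserts* a statement if all its members satisfy it. It is *closed* if it contains every alternative satisfying all the statements it asserts. The closed sets are thus the partial vectors and the sets of linear extensions of partial orders.

The next lemma says that the outer approximations of [6] are exact in our model. See [2, 3] for related results on label-wise models.

**Lemma 1.** *Under (1) or (2), $P$ is regular if and only if no $\varphi_\gamma(P)$ vanishes. In that case $\Gamma(P)$ is the closed set asserting exactly the statements with $\varphi_\gamma(P)>0$.*

*Proof.* Suppose that no $\varphi_\gamma$ vanishes. An alternative violating a statement with $\varphi_\gamma>0$ is dominated: flip the label, or exchange the two labels, that the statement concerns.

An alternative violating no such statement is the unique optimum at some point $p$ of the box of marginals. For a vector, put each marginal at its favourable end. For a ranking $r$, we have $\mathbb E\underline z_{r_j}<\mathbb E\overline z_{r_k}$ whenever $j>k$. For small $\eta>0$, the values
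$$p_{r_k}=\max_{j\ge k}\big(\mathbb E\underline z_{r_j}+(j-k)\eta\big)$$
therefore lie in the box and strictly decrease with $k$.

Hence all margins are non-zero. Since a partial order is the intersection of its linear extensions, $\Gamma(P)$ asserts no further statement.

Now suppose that $\varphi_\gamma=0$, and take $q\in\mathscr P(P)$ with $\mathbb E_q\gamma=0$. Some $q$-optimal $a$ violates the statement and can be corrected by one flip or one adjacent swap. This correction lowers the loss by a positive multiple of $\gamma$. Thus $0\le\mu^E_a\le\mu^M_a\le0$. ∎

**Proposition 1.** *Under (1) or (2), for any function $b$ and any constants $c_\gamma>0$, the score*
$$S(A,Z)=b(Z)-\sum_{\gamma\text{ asserted by }A}c_\gamma\,\underline\gamma(Z)+\mathbf 1_{(A\text{ is not closed})} \tag{3}$$
*is proper. Conversely, every proper score has this form on all the sets $\Gamma(P)$ with $P$ regular.*

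*Proof.* The first claim follows from Lemma 1.

For the converse, the hyperplanes $\varphi_\gamma=0$ cut the interior of the simplex of distributions into chambers. By Lemma 1, these correspond one-to-one to the sets $\Gamma(P)$. Let $A^+$ and $A^-$ belong to two chambers that share a facet, on the positive and negative sides of $\varphi_\gamma$. The linear form $S(A^+,\cdot)-S(A^-,\cdot)$ vanishes on that facet, so it equals $-c\,\varphi_\gamma$ with $c>0$. It remains to show that $c$ depends only on $\gamma$.

The functions $1,\underline z_1,\overline z_1,\dots,\underline z_m,\overline z_m$ are linearly independent on $\mathscr Z$. Under (1), all the forms $\varphi_\gamma$ are therefore independent. Under (2), the functions $\underline z_i-\overline z_j$ correspond to the edges of a bipartite graph, so any three are independent.

Any two facets in the hyperplane $\varphi_\gamma=0$ can thus be joined, within that hyperplane and the open simplex, by a path crossing one other hyperplane at a time. Summing the score differences around the four chambers at a crossing with $\varphi_{\gamma'}=0$ gives
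$$(c-c')\varphi_\gamma+c''\varphi_{\gamma'}=0,$$
where $c$ and $c'$ are the constants before and after the crossing. Hence $c=c'$. ∎

In (3), each statement is a bet settled at the least favourable completion. On singletons and complete labels, a flip or adjacent swap that makes the statement $\gamma$ true lowers the score by
$$(c_\gamma+c_{-\gamma})\,\gamma(y). \tag{4}$$
So $c_\gamma=1/2$ and a suitable $b$ give a proper extension of (1), and one of $\ell_R$. This is the only choice of constants that treats a statement and its opposite alike.

For the usual Hamming and ranking losses, the resulting score of a closed set on a complete observation is
$$N\Big(CP\cdot IC+\tfrac12(1-CP)\Big).$$
Here $CP$ and $IC$ are the completeness and incorrectness used in [6], and $N$ is $m$ or $|y|(m-|y|)$ respectively. Caution is rewarded on incomplete observations. For instance, the Hamming score charges $1/2$ more for predicting a missing label than for abstaining on it.

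### 3.2. A geometric obstruction

Our negative results rest on the following lemma. It is a local consequence of the power-diagram description of elicitable properties [9], and we prove it directly.

**Lemma 2.** *Suppose that a proper score exists. Let $\theta\mapsto P_\theta$ be affine on a disc around $0\in\mathbb R^2$. Suppose that finitely many lines through $0$ cut the disc into open sectors, on each of which $P_\theta$ is regular and $\Gamma(P_\theta)$ is constant. If $\Gamma$ takes a single value on the sectors on one side of one of these lines, it takes a single value on the sectors on the other side.*

*Proof.* Let $\Gamma=A_0$ on the side $\psi>0$, where $\psi$ is a linear form. By continuity, every value $A$ taken on a sector minimises the score at $\theta=0$. Hence $S(A,P_\theta)-S(A_0,P_\theta)$ is linear in $\theta$. It is non-negative where $\psi>0$, so it equals $\lambda_A\psi(\theta)$ for some $\lambda_A$. Where $\psi<0$, the unique minimiser is always the set with the largest $\lambda_A$. ∎

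A *tie* is the set $F$ of optimal alternatives for some distribution $q_0$ of full support on $\mathscr Y$. Let $V_F$ be the span of the differences $\ell_a-\ell_b$ with $a,b\in F$.

All elements of $V_F$ have zero mean under $q_0$. Every linear form on $V_F$ is therefore given by a signed measure of total mass zero: take any representing measure and subtract a multiple of $q_0$. Perturbing $q_0$ by such measures shows that *every face of the polytope $\mathrm{conv}\{\ell_a:a\in F\}$ also comes from a tie*.

**Proposition 2.** *Suppose that each alternative is the unique optimum for some distribution, and that a proper score exists. Then:*

1. *no tie has exactly three elements;*
2. *every tie $F$ with four to seven elements has $\dim V_F=2$;*
3. *the loss vectors of a four-element tie form a parallelogram. If $g$ and $h$ are its side vectors, then on every cube edge at least one of $g$ and $h$ is constant.*

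*Proof.* The loss vectors are distinct and in convex position. Let $F$ be a tie at $q_0$ with $\dim V_F=2$ and with $k\in\{3,4\}$ elements. We show that $k=4$ and that the conclusion of item 3 holds.

*Reduction to the plane.* A cube edge $e=\{y,y'\}$ defines the linear form $g\mapsto g(y)-g(y')$ on $V_F$. These forms span the dual of $V_F$, because a function annihilated by all of them is constant and has zero mean. Choose any two cube edges $e_j=\{y_j,y'_j\}$, $j=1,2$, with independent forms. Identify $a\in F$ with the point
$$\big(\ell(a,y_1)-\ell(a,y_1'),\ \ell(a,y_2)-\ell(a,y_2')\big)\in\mathbb R^2 .$$
These points are the vertices of a convex polygon $\Pi$. Any cube edge with a non-zero form can serve as $e_1$, so it suffices to prove that $\Pi$ is an axis-parallel rectangle.

For a box $B=[l_1,u_1]\times[l_2,u_2]$ close to the origin, put
$$P_B=q_0+\sum_{j=1,2}\big(l_j\,\delta_{y'_j}-u_j\,\delta_{y_j}+(u_j-l_j)\,\delta_{e_j}\big).$$
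Its credal set consists of the distributions $q_0+\sum_js_j(\delta_{y_j'}-\delta_{y_j})$ with $s\in B$. Under such a distribution, the expected loss of $a\in F$ is a common constant minus $\langle s,a\rangle$. Alternatives outside $F$ have negative margins and do not affect the margins of those in $F$.

We may thus study the maximisation of $\langle s,a\rangle$ over the vertices of $\Pi$, with $s\in B$. Scaling $B$ preserves the signs of the margins, so boxes of any size may be used. We may also reflect or exchange the coordinates.

*Step 1: if the criterion is maximality, then the maximal and E-admissible vertices coincide for every box.*

We claim that the vertical line through a vertex never crosses the interior of a non-vertical side. Suppose that the line through $a$ crosses the side $bc$, with $b$ on the left. By reflection, assume that $bc$ passes above $a$.

Let $(l_0,1)$ be orthogonal to $c-a$, and $(u_0,1)$ orthogonal to $b-a$. Then $l_0<u_0$. For $v\ne0$, the minimum of $\langle s,v\rangle$ over $[l_0,u_0]\times\{1\}$ is positive inside the cone spanned by $b-a$ and $c-a$, zero on its two boundary rays, and negative outside.

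Consider the boxes $[l,u]\times\{1\}$ with $(l,u)$ near $(l_0,u_0)$. A difference of vertices in the direction $c-a$ yields a dominance exactly when $l>l_0$. A difference in the direction $b-a$ yields one exactly when $u<u_0$. All other comparisons keep a fixed strict sign. Since $bc$ is a side, no vertex other than $b$ and $c$ dominates $a$.

At least one of the segments $ab$ and $ac$ is parallel to no other segment between vertices. This is clear in a triangle, and in a quadrilateral one of the two is a diagonal. By symmetry, let it be $ab$.

For $l>l_0$, the vertex $a$ is dominated by $c$, so the maximal set does not depend on $u$. For $l<l_0$, the vertex $a$ is maximal when $u>u_0$ and dominated when $u<u_0$. This contradicts Lemma 2 and proves the claim. The same holds for horizontal lines.

Now take any box. If it contains $0$, every vertex is E-admissible. Otherwise it lies in an open coordinate half-plane, say $s_2>0$. By the claim, a vertex that is not on the upper boundary of $\Pi$ has another vertex directly above it, which dominates it.

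A vertex $a$ on the upper boundary is optimal when $s_1/s_2$ lies in a closed interval $J_a$. Beyond either finite end of $J_a$, the corresponding neighbour of $a$ is strictly better. The ratios $s_1/s_2$ over the box form an interval. So either this interval meets $J_a$, and $a$ is E-admissible, or a neighbour dominates $a$. This completes Step 1.

*Step 2: $\Pi$ is an axis-parallel rectangle.*

Let $C_a$ be the closed cone of those $s$ for which $a$ is optimal. The $k$ cones have angles less than $\pi$, and are separated by $k$ rays normal to the sides of $\Pi$. For either criterion, we now know that $a$ is selected exactly when the box meets $C_a$.

For an open quadrant $Q$, let $U_Q$ be the union of the cones that miss $Q$. It is a sector or is empty. We first prove:

> (∗) Either $U_Q$ has angle greater than $\pi$, or all the rays but one lie in $\overline Q$.

If $U_Q$ is empty, all $k$ cones meet $Q$, so $Q$ contains $k-1$ rays. Suppose that $U_Q$ is non-empty with angle at most $\pi$. Some linear form $\psi$ is then positive on $Q$ and non-positive on $U_Q$.

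Take the unit square in $\overline Q$ with a corner at $0$, and translate it by a small $\theta$. This box meets $C_a$ exactly when $\theta\in C_a-\overline Q$. Off finitely many lines through $0$, both margins of every vertex are non-zero.

When $\psi(\theta)>0$, the selected vertices are those whose cones meet $Q$. By Lemma 2, the selected set is also constant for $\psi(\theta)<0$. This side contains $-Q$, where all vertices are selected. Hence $C_a-\overline Q=\{\psi\le0\}$ for every cone $C_a\subseteq U_Q$.

This difference contains a line, whereas $C_a$ and $\overline Q$ do not. They must therefore share a ray, which can only be the ray $\overline Q\cap\{\psi=0\}$. Only one of the cones lying in $\{\psi\le0\}$ can contain it. So $U_Q$ is a single cone with a boundary ray in $\overline Q$. The $k-2$ rays between the other cones lie in $Q$, and (∗) follows.

The second case of (∗) cannot occur. The remaining ray would lie in $-Q$, since all cones have angles less than $\pi$. Then $U_{-Q}$ would lie in $\overline Q$, while $-\overline Q$ would contain only one ray. This contradicts (∗) for $-Q$.

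Thus every $U_Q$ has angle greater than $\pi$, and contains at least two cones. Suppose that a ray $\nu_1$ lies in an open quadrant $Q$. Then $k=4$. Number the rays $\nu_1,\dots,\nu_4$ cyclically, and let $\sigma_i$ be the total angle of the two cones adjacent to $\nu_i$, so that
$$\sigma_1+\sigma_3=\sigma_2+\sigma_4=2\pi .$$
We have just shown that if $\nu_i$ is not on an axis, its two cones cover its quadrant and $\sigma_i<\pi$.

So $\sigma_1<\pi$, and $\nu_3$ is on an axis. The direction $-\nu_3$ lies in neither cone adjacent to $\nu_3$, and differs from $\nu_1$. Say that it lies strictly between $\nu_4$ and $\nu_1$. Then $\sigma_2<\pi$, so $\sigma_4>\pi$ and $\nu_4$ is on an axis. The two cones adjacent to $\nu_1$ now contain both $Q$ and the disjoint sector from $\nu_4$ to $-\nu_3$, whose angle is at least $\pi/2$. This gives $\sigma_1\ge\pi$, a contradiction.

All rays therefore lie on the axes, and $\Pi$ is an axis-parallel rectangle.

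*Conclusion.* A three-element tie is planar, which gives item 1. Hence the polytope of a tie has no triangular face. If its dimension were at least three, it would have a three-dimensional face with $v$ vertices, $e$ edges and $f$ facets, where $3v\le2e$ and $4f\le2e$. Euler's formula would give $v\ge8$. This proves item 2, and item 3 follows from the planar case. ∎

The proof only uses observations with at most one missing label, and these may be arbitrarily rare.

### 3.3. The Hamming loss

**Theorem 1.** *For a monotone vector loss $\ell$, the following are equivalent:*

1. *there is a proper score;*
2. *there is a proper score extending $\ell$;*
3. *$\ell$ is a cost-sensitive Hamming loss.*

*Proof.* Section 3.1 shows that 3 implies 2, and 2 trivially implies 1. Assume 1. The case $m=1$ is immediate, so let $m\ge2$. Each $y$ is the unique optimum under $\delta_y$, so Proposition 2 applies.

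If the support of a distribution is a subcube, all its optimal alternatives lie in that subcube. Indeed, projecting an outside alternative $a$ to a point $a'$ of the subcube only corrects labels, and strictly lowers the loss at the outcome $a'$.

Fix a two-dimensional subcube $T$ with free labels $i$ and $j$. For $p\in[0,1]^2$, let $q_p$ be the product distribution on $T$ with marginals $p$. Its optimal alternatives lie in $T$. When $p$ is on a side of the square, they lie in the corresponding edge of $T$. By compactness, both facts persist when a small fixed amount of the uniform distribution on $\mathscr Y$ is mixed into $q_p$.

The four closed sets of those $p$ at which a given element of $T$ is optimal then cover the square, and none meets two opposite sides. Lebesgue's covering theorem [8] states that in any such finite closed cover, some point belongs to three sets. We obtain a tie inside $T$ with at least three elements. By Proposition 2, this tie is $T$, and its loss vectors form a parallelogram.

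Two neighbours $y,y'\in T$ are the only possible optima for mixtures of $\delta_y$ and $\delta_{y'}$, and some mixture makes both optimal. So the sides of the parallelogram correspond to the edges of $T$. Since $T$ is arbitrary, the function
$$g_i(y)=\ell(a\text{ with }a_i=0,\ y)-\ell(a\text{ with }a_i=1,\ y)$$
does not depend on $a$.

Taking $a=y$ shows that $g_i(y)$ is positive if $y_i=1$ and negative if $y_i=0$. Flipping $y_j$ therefore always changes $g_j$. By Proposition 2, it never changes $g_i$ for $i\ne j$. So each $g_i$ depends only on $y_i$, which is (1). ∎

### 3.4. The ranking loss

**Theorem 2.** *Let $m\ge4$ and let $\ell$ be a monotone ranking loss.*

1. *There is a proper score if and only if $\ell$ is positional.*
2. *There is a proper score extending $\ell$ if and only if $\ell(r,y)=\kappa\,\ell_R(r,y)+c(y)$ for some $\kappa>0$ and some function $c$.*

*Proof.* Sufficiency in both items follows from Section 3.1. Assume that a proper score exists.

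*Ties.* We claim that the rankings refining any ordered partition of the labels form a tie. Let $\mathscr U$ be the set of those $y$ with $y_i\ge y_j$ whenever $i$ is in an earlier block than $j$. Take
$$q(y)\ \propto\ \frac{1+\mathbf 1_{(y\in\mathscr U)}}{w(y)} .$$
Up to a positive factor and an additive constant, the expected loss of $r$ is $\sum_{y\in\mathscr U}L(y_{r_1},\dots,y_{r_m})$. By symmetry, it is the same for all refining rankings. Any other ranking has two adjacent labels whose blocks are in the wrong order, and swapping them strictly lowers the sum. This proves the claim. In particular, each ranking is a unique optimum, so Proposition 2 applies.

Let $D_{r,k}(y)$ be the increase in loss when positions $k$ and $k+1$ of $r$ are swapped. It has the sign of $y_{r_k}-y_{r_{k+1}}$. Moreover, $D_{r,k}(y)/w(y)$ depends only on $k$ and the string $(y_{r_1},\dots,y_{r_m})$.

*The first position.* For $3\le k\le m-1$, the swaps at $1$ and at $k$ generate a four-element tie. Each single swap also gives a tie, so the side vectors of the parallelogram are $D_{r,1}$ and $D_{r,k}$.

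Flipping $y_{r_k}$ or $y_{r_{k+1}}$ changes $D_{r,k}$, and hence does not change $D_{r,1}$. As $m\ge4$, it follows that $D_{r,1}(y)$ depends on $y$ only through $y_{r_1}$ and $y_{r_2}$. Since opposite sides are equal, it does not depend on the order of $r_3,\dots,r_m$ either.

Let $\kappa_{ij}$ be its value when $r$ starts with $i,j$ and $(y_i,y_j)=(1,0)$. If $\{i,i'\}$ and $\{j,j'\}$ are disjoint, choose $y$ equal to $1$ on the first set and $0$ on the second. Some rankings starting with $i,j$ and with $i',j'$ produce the same string, so $\kappa_{ij}=\kappa_{i'j'}$. These equalities connect all ordered pairs. Therefore
$$D_{r,k}(y)=\kappa_k\,(y_{r_k}-y_{r_{k+1}})\quad\text{for all }r,y \tag{5}$$
holds for $k=1$, with $\kappa_1>0$. Evaluating it at unit vectors shows that $w$ has the same value on all of them.

*The other positions.* Assume (5) for some $k\le m-2$. The six rankings obtained from $r$ by permuting positions $k,k+1,k+2$ form a tie $F$. By Proposition 2, $V_F$ is a plane, and by (5) it is spanned by $y_{r_k}-y_{r_{k+1}}$ and $y_{r_{k+1}}-y_{r_{k+2}}$.

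The function $D_{r,k+1}$ belongs to $V_F$ and vanishes when $y_{r_{k+1}}=y_{r_{k+2}}$. It is thus a multiple of $y_{r_{k+1}}-y_{r_{k+2}}$. Evaluating at the unit vector of label $r_{k+1}$ shows that the coefficient is positive and independent of $r$.

By induction, (5) holds for all $k$. So $\ell$ is positional with $\alpha_{k+1}-\alpha_k=\kappa_k$, which proves item 1.

*Extension.* Every singleton equals $\Gamma(P)$ for some regular $P$, so by Proposition 1 the score has the form (3) on singletons. By (4), the effect of swapping two given adjacent labels does not depend on their position. If the score extends $\ell$, all the $\kappa_k$ are therefore equal. ∎

In particular, for $m\ge4$ the weighted ranking loss of [6], with positive weights, has a proper score only if $w$ is constant on the non-constant vectors. Even the usual normalisation by $|y|(m-|y|)$ is excluded.

## 4. Approximate scores for other losses

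For other losses, we ask only that the best-scoring set be an outer approximation of $\Gamma(P)$ that is not too large.

### 4.1. The harmonic score

For each $Z$, choose reference losses $\bar\ell(a,Z)$ and a number $\omega(Z)\ge0$ with the following property: for every $y\in Z$, the values of $a\mapsto\ell(a,y)-\bar\ell(a,Z)$ lie in an interval of length $\omega(Z)$. On complete labels, take $\bar\ell=\ell$ and $\omega=0$. On the others, $\bar\ell$ may be, for instance, the loss at a fixed completion.

With $H_k=\sum_{j=1}^k1/j$ and $H_0=0$, define
$$S_{\rm h}(A,Z)=\frac1{|A|}\sum_{a\in A}\bar\ell(a,Z)-\big(H_{|A|}-1\big)\,\omega(Z). \tag{6}$$
This score extends $\ell$. On complete labels and for the 0/1 loss, it is one minus the discounted accuracy of [18].

To measure tightness, we use the contamination model
$$P_{q,t}=\frac{q+t\,\delta_*}{1+t},$$
where $q$ is a distribution on $\mathscr Y$, $t>0$, and $*$ denotes the wholly missing label. Its credal set has the form produced by the imprecise Dirichlet model [16].

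For $a\ne b$, let $d(a,b)=\max_y(\ell(b,y)-\ell(a,y))$. The maximal set of $P_{q,t}$ is
$$M(q,t)=\{a:\ \mathbb E_q(\ell_a-\ell_b)\le t\,d(a,b)\text{ for all }b\ne a\}.$$
In this model we use maximality and assume that all $d(a,b)$ are positive. The *aspect ratio* of the loss is $\Delta=\max d/\min d$. A score has *distortion* $C\ge1$ if, for every regular $P_{q,t}$, each of its minimisers $A$ satisfies
$$M(q,t)\subseteq A\subseteq M(q,Ct).$$

**Theorem 3.** *Let $\ell$ be any loss, let $P$ be regular, and let $A$ minimise $S_{\rm h}(\cdot,P)$. Then $\Gamma(P)\subseteq A$, and for all $a\in A$ and $q\in\mathscr P(P)$,*
$$\mathbb E_q\ell_a-\min_b\mathbb E_q\ell_b\le(1+H_{|A|-1})\,\mathbb E_P\omega .$$
*If all $d(a,b)$ are positive, the choice $\bar\ell(\cdot,*)=0$, $\omega(*)=\max d$ gives distortion $\Delta H_{n-1}$.*

*Proof.* Put $f(a)=\mathbb E_P\bar\ell(a,Z)$, $\tau=\mathbb E_P\omega$ and $k=|A|$. Let $\bar f$ be the mean of $f$ over $A$. For every $q\in\mathscr P(P)$,
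$$\big|\mathbb E_q(\ell_a-\ell_b)-(f(a)-f(b))\big|\le\tau. \tag{7}$$

Let $a\in\Gamma(P)$. Then $\mu_a^M>0$, so (7) gives $f(a)<f(b)+\tau$ for all $b\ne a$. If $a$ were not in $A$, adding it would change the score by $(f(a)-\bar f-\tau)/(k+1)<0$. Hence $\Gamma(P)\subseteq A$.

Let $a\in A$. Comparing $A$ with the best singleton, and with $A\setminus\{a\}$ if $k\ge2$, gives
$$\bar f\le\min f+(H_k-1)\tau,\qquad f(a)\le\bar f+\Big(1-\frac1k\Big)\tau .$$
Thus $f(a)\le\min f+H_{k-1}\tau$, and (7) yields the regret bound.

For $P_{q,t}$, the same inequality gives
$$\mathbb E_q(\ell_a-\ell_b)\le H_{n-1}\,t\max d\le\Delta H_{n-1}\,t\,d(a,b)$$
for all $b\ne a$. ∎

### 4.2. Lower bounds

We now show that neither factor of $\Delta H_{n-1}$ can be removed. The step that repeatedly deletes the heaviest element follows the lower bound of Borodin, Linial and Saks for task systems [1].

**Lemma 3.** *Let $F$ be a tie with affinely independent loss vectors, partitioned into groups $X_1,\dots,X_g$ of $k\ge3$ elements each. Suppose that, for distinct $a$ and $b$,*

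* *$d(a,b)\ge D$ when $a$ and $b$ are in the same group;*
* *$d(a,b)\le D'$ when $a\in X_i$ and $b\in X_{i+1}$, with indices modulo $g$.*

*If any score has distortion $C$, then $C\ge(D/D')(H_k-1)$.*

*Proof.* Let $q_0$ be a distribution of full support with tie $F$. By affine independence, there is a linear map $\xi$ from $\mathbb R^F$ to the signed measures of mass zero, vanishing on constants, such that $\xi(f)$ integrates $\ell_a-\ell_b$ to $f(a)-f(b)$.

Say that $f$ *forces* $A\subseteq F$ if $A$ equals both
$$\{a:\ f(a)-f(b)<d(a,b)\ \ \forall b\ne a\}\quad\text{and}\quad\{a:\ f(a)-f(b)\le C\,d(a,b)\ \ \forall b\ne a\},$$
where $a$ and $b$ range over $F$. In that case, for $q=q_0+t\xi(f)$ and all small $t$, the distribution $P_{q,t}$ is regular and $A$ is the unique minimiser of the score.

Every non-empty $A\subseteq F$ is forced by any $f$ that is zero on $A$ and large elsewhere. Letting $t\to0$ shows that all the values $S(A,q_0)$ are equal. So if $f$ forces $A$, then $A$ is the unique minimiser, among non-empty subsets of $F$, of
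$$\Lambda_A(f)-B(A),\qquad\text{where }\Lambda_A(f)=S(A,\xi(f)),\quad B(A)=-S(A,*).$$

*Normalisation.* If $a$ is the strict minimiser of $f$, large multiples of $f$ force $\{a\}$. So $\Lambda_{\{a\}}-\Lambda_{\{b\}}$ is non-positive where $a$ minimises $f$ and non-negative where $b$ does. It therefore equals $\lambda_{ab}(f(a)-f(b))$. We have $\lambda_{ab}>0$, because each singleton is sometimes the unique minimiser. Summing around triples shows that all the $\lambda_{ab}$ are equal.

After subtracting a common linear form and rescaling, we may assume that $\Lambda_{\{a\}}(f)=f(a)$. Then $\Lambda_A(f)=\sum_x\rho_A(x)f(x)$, with $\sum_x\rho_A(x)=1$.

Force $\{b\}$ and let $f(x)\to\infty$ for some $x\ne b$. This gives $\rho_A(x)\ge0$. Force $A$, compare it with one of its singletons, and let $f(x)\to\infty$ for some $x\notin A$. This gives $\rho_A(x)\le0$. So $\rho_A$ is a probability distribution on $A$.

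*Large sets need a large bonus.* Let $A\subseteq X_i$ have at least two elements, and choose $a\in A$ with $\rho_A(a)\ge1/|A|$. Let $f$ equal $s\in(0,D)$ at $a$, zero on the rest of $A$, and be large elsewhere. This forces $A$. Comparing with $A\setminus\{a\}$ and letting $s\to D$ gives
$$B(A)\ge B(A\setminus\{a\})+D/|A| .$$
With $\beta_i=\min_{a\in X_i}B(\{a\})$, iteration yields $B(X_i)\ge\beta_i+D(H_k-1)$.

*The bonus cannot be large.* Let $b\in X_{i+1}$ attain $\beta_{i+1}$. Let $f$ be zero at $b$, equal to $s>CD'$ on $X_i\setminus\{b\}$, and large elsewhere. This forces $\{b\}$. Comparing with $X_i$ and letting $s\to CD'$ gives $B(X_i)\le\beta_{i+1}+CD'$.

Summing the two bounds over $i$ proves the lemma. ∎

**Theorem 4.** *Under contamination, the following lower bounds hold for every score, whether or not it extends the loss.*

1. *Let $n=2^m$, and let $\Delta\le n/4$ be a power of two. For some loss on label vectors with aspect ratio $\Delta$, the distortion is at least $\Delta(H_{n/\Delta}-1)$. For $\Delta=1$, this loss is the subset 0/1 loss.*
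2. *For the $F_1$ loss with $m\ge5$, the distortion is at least $H_{m-2}-1$.*

*Proof.* 1. Split $\mathscr Y$ into $\Delta$ groups of $k=n/\Delta$ elements. Put $\ell(y,y)=0$. For distinct $y\in X_i$ and $a\in X_j$, let $\ell(a,y)$ be the element of $\{1,\dots,\Delta\}$ congruent to $j-i$ modulo $\Delta$.

We have $\ell(b,y)\le\ell(a,y)+\ell(b,a)$, with equality at $y=a$. Hence $d(a,b)=\ell(b,a)$, and the aspect ratio is $\Delta$. All alternatives are optimal under the uniform distribution.

The loss matrix has a positive eigenvalue on constants, and the eigenvalue $-\Delta$ on vectors that sum to zero in each group. Its other eigenvalues are
$$k\sum_{j=1}^{\Delta}j\zeta^j-\Delta=\Delta\,\frac{(k-1)\zeta+1}{\zeta-1}\ne0\qquad(\zeta^\Delta=1,\ \zeta\ne1).$$
The loss vectors are therefore independent, and Lemma 3 applies with $D=\Delta$ and $D'=1$.

2. Give weight $7$ to the label set $\{1,2\}$, and weight $3$ to each set $\{i\}$ with $i\ge3$. A prediction containing $c$ of the first two labels and $j$ of the others has total $F_1$
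$$\frac{14c}{c+j+2}+\frac{6j}{c+j+1}.$$
For $c=0$ this is less than $6$. For $c=1$ it equals $6+\frac{2j-8}{(j+2)(j+3)}<7$. For $c=2$ it equals
$$\frac{71}{10}-\frac{(j-1)(11j-12)}{10(j+3)(j+4)} .$$
So the optimal predictions are the $m-2$ sets $\{1,2,i\}$. By symmetry, they remain exactly the optimal ones after a small uniform weight is added.

Evaluation at the outcomes $\{i\}$ shows that their loss vectors are affinely independent. By symmetry again, $d$ is constant on their pairs. Lemma 3 applies with one group and $D=D'$. ∎

For fixed $\Delta$, the bound of item 1 and that of Theorem 3 are both $(1+o(1))\Delta\ln n$. For the subset 0/1 loss, the optimal distortion lies between $H_n-1$ and $H_{n-1}$, and so equals $m\ln2+O(1)$. For the $F_1$ loss we have $1/(2m)\le d(a,b)\le1$, so the optimal distortion lies between $\ln m-O(1)$ and $O(m^2)$.

## 5. Conclusions

The Hamming and ranking losses were chosen in [6] because they make credal inference tractable. We have shown that, within the monotone classes of Section 2.1 and with at least four labels for rankings, they are also essentially the only losses for which partial and determinate predictions can be compared by one proper score. For these losses, properness and symmetry dictate how completeness and incorrectness must be combined. For other losses, the harmonic score rewards outer approximations, and under contamination its logarithmic factor cannot be avoided in general.

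Our model describes imprecision caused by missing labels. Imprecision caused by a small training sample is covered only when it is expressed as a prescribed level of contamination. Two questions remain open: the classification of non-monotone losses, for which Proposition 2 gives only necessary conditions, and the exact order of the optimal distortion for the F-measure.
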